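\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Tusn\'ady's inequality beyond the bulk\\ and the Reiczigel--Rejt\H{o}--Tusn\'ady conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove two-sided saddlepoint bounds for the $\mathrm{Binomial}(m,1/2)$ distribution and deduce three versions of Tusn\'ady's inequality, each valid for all $m\geq 1$ and all values of the Gaussian variable $Z$. The first removes both restrictions from the inequality of \cite{Ouimet2020} and lowers its residual from $2\cdot 20^6/m$ to $(9|Z|+4|Z|^3+|Z|^5)/(60\,m^{3/2})$, which is of optimal order in $m$. The second settles, with the best constant, the sharpening conjectured by \cite{RRT2011}. The third locates the Binomial variable within $1/2+1/(5m)$ of a continuous function of $Z$ defined through the gamma function.
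\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $Z$ be a standard normal variable, with density $\phi$, distribution function $\Phi$ and survival function $\Psi=1-\Phi$. For an integer $m\geq 1$, write $F^{\star}$ for the quantile function of the $\mathrm{Binomial}(m,1/2)$ distribution. The quantile coupling of this distribution with its normal approximation is the pair
\begin{equation}
X_m\leqdef F^{\star}(\Phi(Z)),\qquad Y_m\leqdef \frac m2+\frac{\sqrt m}{2}Z .
\end{equation}
The inequality of \cite{Tusnady1977} states that $|X_m-Y_m|\leq 1+Z^2/8$. It is the basic estimate in many proofs of the strong approximation of the empirical process due to \cite{KMT1975}.

A complete proof was published by \cite{BM1989}, and \cite{Massart2002} lowered the additive constant to $3/4$. \cite{CP2004} obtained the bound $C+\widetilde C Z^2(1\wedge |Z|/\sqrt m)$ with unspecified constants. Since $X_m$ is a step function of $Z$ with unit jumps, no continuous function of $Z$ can approximate it uniformly to better than $1/2$. \cite{Ouimet2020} came close to this limit by adding a cubic correction to $Y_m$:
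\begin{equation}\label{eq:Ouimet}
\left|X_m-Y_m-\frac{Z-Z^3}{24\sqrt m}\right|\leq \frac12+\frac{2\cdot 20^6}{m},
\end{equation}
provided that $|Z|\leq\sqrt{\log m}$ and $\sqrt{2\pi}\,20^6m^{-1}\leq\sqrt{\log m}$. The second condition requires $m$ to be roughly $4\cdot 10^7$ or more.

Outside the bulk, a better centering comes from the large deviation rate function. Let
\begin{equation}
f(x)\leqdef \sgn(x)\sqrt{(1+x)\log(1+x)+(1-x)\log(1-x)},\quad |x|\leq 1,
\end{equation}
and let $g$ be the inverse of $f$, extended by $g(y)=\sgn(y)$ for $|y|\geq f(1)=\sqrt{2\log 2}$. The tail bounds of \cite{AD1984} and \cite{ZS2013} imply that
\begin{equation}\label{eq:ZS}
\left|X_m-\frac m2-\frac m2\, g\Big(\frac{Z}{\sqrt m}\Big)\right|\leq 1,\quad\text{for all } m\geq 1;
\end{equation}
see \cite{HT2012} and \cite{Harremoes2016} for related results. On the basis of computations for even $m\leq 1000$, \cite{RRT2011} conjectured that the constant in \eqref{eq:ZS} can be lowered to $0.5518$ (that is, $1.1036$ on the scale of $2X_m-m$), with the worst case at $m=10$. We are not aware of an earlier proof.

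Our purpose is to extend \eqref{eq:Ouimet} to all $m$ and $Z$ with a smaller residual, to prove this conjecture, and to reach the precision $1/2+O(m^{-1})$ uniformly on the real line. The last task uses a third centering. For $|\theta|<m+1$, define $r=r(\theta)\geq 0$ and $u=u(\theta)\geq 0$ by
\begin{equation}\label{eq:def.r.u}
r^2\leqdef 2\log\frac{\Gamma(\frac{m+1+\theta}{2})\,\Gamma(\frac{m+1-\theta}{2})}{\Gamma(\frac{m+1}{2})^2},\qquad u^2\leqdef\frac{\theta^2}{2}\,(\log\Gamma)''\Big(\frac{m+1}{2}\Big),
\end{equation}
and set
\begin{equation}
\zeta_m(\theta)\leqdef\sgn(\theta)\sqrt{r^2-2\log(r/u)},\qquad \zeta_m(0)\leqdef 0 .
\end{equation}
By Lemma~\ref{lem:r.u}, $\zeta_m$ is an increasing bijection from $(-m-1,m+1)$ onto $\R$.

\begin{theorem}[Tusn\'ady's inequality on the whole line]\label{thm:main}
For every integer $m\geq 1$ and every value of $Z$, we have
\begin{align}
\left|X_m-Y_m-\frac{Z-Z^3}{24\sqrt m}\right|&\leq\frac12+\frac{9|Z|+4|Z|^3+|Z|^5}{60\,m^{3/2}},\label{eq:main.1}\\
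\left|X_m-\frac m2-\frac m2\, g\Big(\frac{Z}{\sqrt m}\Big)\right|&\leq\frac{1+\Delta^{\star}}{2}<0.5518,\label{eq:main.2}\\
\left|X_m-\frac m2-\frac12\,\zeta_m^{-1}(Z)\right|&\leq\frac12+\frac{1}{5m}\Big(1\wedge\frac{|Z|}{\sqrt m}\Big),\label{eq:main.3}
\end{align}
where $\Delta^{\star}\leqdef 9-10\,g\big(\Psi^{-1}(2^{-10})/\sqrt{10}\big)=0.103597\ldots$

The constant $(1+\Delta^{\star})/2$ is the smallest for which \eqref{eq:main.2} holds for all $m$ and $Z$. In \eqref{eq:main.1}, the order $m^{-3/2}$ cannot be improved, even for $|Z|\leq 6$, and the coefficient $1/60$ of $|Z|^5$ cannot be replaced by $1/62$.
\end{theorem}

\begin{remark}
If $|Z|\leq\sqrt{\log m}$, then $|Z|^j/\sqrt m\leq (j/e)^{j/2}$ for $j=1,3,5$, and the right-hand side of \eqref{eq:main.1} is at most $1/2+1/(4m)$. Thus \eqref{eq:Ouimet} holds for every $m\geq 1$ with $1/4$ in place of $2\cdot 20^6$. We do not claim that the coefficients $9$ and $4$ in \eqref{eq:main.1}, or the factor $1/5$ in \eqref{eq:main.3}, are optimal.
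\end{remark}

\section{Our approach}\label{sec:approach}

Like \cite{CP2004}, we start from the beta integral, but we treat the threshold as a real parameter. For $|\theta|<m+1$, let $T_m(\theta)$ be the probability that a $\mathrm{Beta}(\frac{m+1+\theta}{2},\frac{m+1-\theta}{2})$ variable is at most $1/2$, and let $z_m(\theta)\leqdef\Psi^{-1}(T_m(\theta))$. With $\theta_k\leqdef 2k-1-m$, we have
\begin{equation}\label{eq:cutpoints}
\PP(X_m\geq k)=T_m(\theta_k)=\Psi(z_m(\theta_k)),\quad 1\leq k\leq m,
\end{equation}
so $X_m$ jumps from $k-1$ to $k$ when $Z$ crosses $z_m(\theta_k)$. By symmetry, it is enough to estimate $z_m$ on $(0,m-1]$.

The first step is to write $T_m(\theta)$ and $\Psi(r)$ as integrals of positive functions against the same Cauchy weight (Lemma~\ref{lem:product}). Convexity arguments then compare the two integrals, with a relative error that is uniform in $\theta$.

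\begin{theorem}[Non-asymptotic saddlepoint approximation]\label{thm:saddle}
Let $m\geq 2$ and $0<\theta\leq m-1$. With $r$ and $u$ as in \eqref{eq:def.r.u}, we have
\begin{equation}\label{eq:saddle.1}
\Big(\frac{m+2}{m+4}\Big)^{3/2}\phi(r)\Big(\frac1u-\frac1r\Big)\leq T_m(\theta)-\Psi(r)\leq\phi(r)\Big(\frac1u-\frac1r\Big).
\end{equation}
Moreover, with $\gamma_m\leqdef 1-\frac{7}{2m+4}>0$,
\begin{equation}\label{eq:saddle.2}
\gamma_m\log\frac ru\leq\frac{r^2-z_m(\theta)^2}{2}\leq\log\frac ru .
\end{equation}
\end{theorem}

Inverting \eqref{eq:saddle.2} will give \eqref{eq:main.3}. The second step replaces the gamma functions by the elementary function $f$. Set
\begin{equation}
\Delta_m(\theta)\leqdef\theta-m\,g\Big(\frac{z_m(\theta)}{\sqrt m}\Big),\qquad D(x)\leqdef\frac{\log(f(x)/x)}{\artanh x}.
\end{equation}
The number $\Delta_m(\theta)$ is the shift of $\theta$ that makes the approximation $T_m(\theta)\approx\Psi(\sqrt m f(\theta/m))$ exact.

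\begin{corollary}[Refined continuity correction]\label{cor:CC}
Let $m\geq 2$, $0<\theta\leq m-1$ and $x=\theta/m$. Then
\begin{equation}\label{eq:CC.1}
\gamma_m D(x)\leq\Delta_m(\theta)\leq D(x)+\frac{x^2}{5m(1-x^2)\artanh x}.
\end{equation}
With $y=z_m(\theta)/\sqrt m$, we also have
\begin{equation}\label{eq:CC.2}
x\leq\frac98\,y\qquad\text{and}\qquad\Big|\Delta_m(\theta)-\frac{y}{12}\Big|\leq\eta_m(y)\leqdef\frac{3y}{10m}+\frac{2y^3}{15}.
\end{equation}
Finally, for all integers $k$ with $(m+1)/2<k\leq m$,
\begin{equation}\label{eq:CC.3}
0<\Delta_m(\theta_k)\leq\Delta^{\star},\quad\text{with equality only if } m=k=10 .
\end{equation}
\end{corollary}

The bounds \eqref{eq:CC.2} and \eqref{eq:CC.3} will give \eqref{eq:main.1} and \eqref{eq:main.2}, respectively. The proof of \eqref{eq:CC.3} is analytic except in the eighteen cases $2\leq k=m\leq 19$, where an explicit expression is evaluated numerically (Table~\ref{tab:values}). Neither \eqref{eq:main.1} nor \eqref{eq:main.3} depends on these values.

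\begin{remark}
The estimate \eqref{eq:CC.3} is the two-sided form of the conjecture of \cite{RRT2011}, who work with $10\,\Delta_m(\theta_k)$. They also conjectured that these error curves converge as $m\to\infty$. By \eqref{eq:CC.1}, they converge uniformly to $D$. Indeed, $D\leq 1/12$ by Lemma~\ref{lem:elementary}, and the last term in \eqref{eq:CC.1} is at most $m^{-1/2}$ if $x\leq 1-m^{-1/2}$, and at most $1/\log m$ otherwise.
\end{remark}

\begin{remark}
The approximations themselves are classical. The expression $\Psi(r)+\phi(r)(1/u-1/r)$ is the formula of \cite{LR1980} for the logit of a beta variable, and we use their change of variable. The function $\zeta_m$ is a variant of the modified signed root of \cite{BN1986}. The shift $D$ can be derived formally from the lattice formulas of \cite{Daniels1987}; see also \cite{PP1968} and \cite{Temme1982}. Our contribution lies in the explicit inequalities, which hold for every $m$ and up to the last jump of $X_m$.
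\end{remark}

\section{Proofs}\label{sec:proofs}

Throughout, we use the notation
\begin{equation}
\lambda_j\leqdef\frac{\theta^2}{(m+1+2j)^2},\qquad h(s)\leqdef\sum_{j\geq 0}\log(1+\lambda_js),\qquad L\leqdef\log\frac ru,\qquad\eps\leqdef\frac1{m+2},
\end{equation}
and the expansion
\begin{equation}\label{eq:f.series}
f(x)^2=\sum_{i\geq 1}a_ix^{2i},\quad a_i\leqdef\frac{1}{i(2i-1)},\qquad\text{so that }\ \frac{\rd}{\rd x}\frac{f(x)^2}{2}=\artanh x .
\end{equation}
We begin with three lemmas. In the first, the identity for $\Psi$ is the formula of \cite{Craig1991}, and the moment generating function in the proof is the known one for $z$ distributions, see \cite{BKS1982}.

\begin{lemma}[Product representation]\label{lem:product}
The function $z_m$ is an odd increasing bijection from $(-m-1,m+1)$ onto $\R$. For $0<\theta<m+1$, we have
\begin{equation}\label{eq:r.u.series}
u^2=2\sum_{j\geq 0}\lambda_j<-2\sum_{j\geq 0}\log(1-\lambda_j)=r^2,
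\end{equation}
and
\begin{equation}\label{eq:product}
T_m(\theta)=\frac{e^{-r^2/2}}{\pi}\int_0^{\infty}\frac{e^{-h(t^2)}}{1+t^2}\,\rd t,\qquad\Psi(r)=\frac{e^{-r^2/2}}{\pi}\int_0^{\infty}\frac{e^{-r^2t^2/2}}{1+t^2}\,\rd t .
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ have a density proportional to $(\cosh v)^{-m-1}$. The substitution $p=e^v/(2\cosh v)$ in the beta integral, followed by the Weierstrass product for $\Gamma$, gives
\[
\EE\,e^{\xi U}=\frac{\Gamma(\frac{m+1+\xi}{2})\,\Gamma(\frac{m+1-\xi}{2})}{\Gamma(\frac{m+1}{2})^2}=\prod_{j\geq 0}\Big(1-\frac{\xi^2}{(m+1+2j)^2}\Big)^{-1},\quad|\mathrm{Re}\,\xi|<m+1 .
\]
Together with $(\log\Gamma)''(a)=\sum_{j\geq 0}(a+j)^{-2}$, this proves \eqref{eq:r.u.series}. The same substitution and the symmetry of $U$ give
\[
T_m(\theta)=\frac{\EE[e^{\theta U};U<0]}{\EE\,e^{\theta U}}=\frac{e^{-r^2/2}}{2}\,\EE\,e^{-\theta|U|},\qquad\frac{1-T_m(\theta)}{T_m(\theta)}=\frac{\EE\,e^{\theta|U|}}{\EE\,e^{-\theta|U|}}.
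\]
The last ratio increases continuously from $0$ to $\infty$ and is inverted when $\theta$ changes sign, which proves the claim about $z_m$. For $\theta>0$, insert
\[
e^{-\theta|U|}=\frac2\pi\int_0^{\infty}\frac{\cos(t\theta U)}{1+t^2}\,\rd t
\]
and use $\EE\cos(t\theta U)=e^{-h(t^2)}$ to get the first formula in \eqref{eq:product}. The second follows in the same way from $\Psi(r)=\frac12e^{-r^2/2}\,\EE\,e^{-r|Z|}$.
\end{proof}

\begin{lemma}\label{lem:r.u}
Let $m\geq 1$ and $0<\theta<m+1$, and let primes denote derivatives in $\theta$. Then
\begin{equation}\label{eq:r.u.1}
\lambda_0\leq\eps u^2\qquad\text{and}\qquad(r^2-2L)'\geq(1-\eps)(r^2)'.
\end{equation}
In particular, $r^2-2L\geq(1-\eps)r^2$, and $\zeta_m$ is an increasing bijection from $(-m-1,m+1)$ onto $\R$. If $x=\theta/m<1$ and $\beta\leqdef(mf(x)^2-r^2)/2$, then also
\begin{equation}\label{eq:r.u.2}
0\leq\beta\leq\frac{x^2}{6m(1-x^2)},\qquad L\leq\log\frac{f(x)}{x}\leq L+\beta,\qquad L\leq\frac{(m+1)x}{20m}\,(r^2)'.
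\end{equation}
\end{lemma}

\begin{proof}
The trapezoidal rule overestimates the integral of a convex function, so
\[
\frac{u^2}{\theta^2}=2\sum_{j\geq 0}\frac{1}{(m+1+2j)^2}\geq\frac1{(m+1)^2}+\int_{m+1}^{\infty}\frac{\rd v}{v^2}=\frac{m+2}{(m+1)^2}.
\]
This says that $\lambda_0\leq\eps u^2$. Next, $\theta(r^2)'=4\sum_j\lambda_j/(1-\lambda_j)$, and therefore
\[
2\theta r^2L'=\theta(r^2)'-2r^2\leq\theta(r^2)'-2u^2=4\sum_{j\geq 0}\frac{\lambda_j^2}{1-\lambda_j}\leq\lambda_0\,\theta(r^2)'\leq\eps r^2\,\theta(r^2)'.
\]
This proves \eqref{eq:r.u.1}. The stated consequences follow because $r$ and $L$ tend to $0$ as $\theta\downarrow 0$, while $r\to\infty$ as $\theta\uparrow m+1$.

Now let $x<1$, and let $\tau_n$ be a gamma variable with shape $n$ and rate $m$. From $2\sum_je^{-(m+1+2j)t}=e^{-mt}/\sinh t$, we get, for $i\geq 1$,
\[
2\sum_{j\geq 0}\lambda_j^i=\frac{\theta^{2i}}{(2i-1)!}\int_0^{\infty}\frac{t^{2i-1}e^{-mt}}{\sinh t}\,\rd t=\frac{mx^{2i}}{2i-1}\,c_i,\qquad c_i\leqdef\EE\,\frac{\tau_{2i-1}}{\sinh\tau_{2i-1}}.
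\]
Hence, with $b_i\leqdef(1-c_i)a_i$,
\[
u^2=mc_1x^2,\qquad r^2=m\sum_{i\geq 1}c_ia_ix^{2i},\qquad 2\beta=m\sum_{i\geq 1}b_ix^{2i}.
\]
The variables $\tau_n$ increase stochastically with $n$, so $1\geq c_1\geq c_2\geq\dots>0$. Furthermore,
\[
b_i=\frac{2}{m^2}\,\EE\,\chi(\tau_{2i+1}),\qquad\text{where }\ \chi(t)\leqdef\frac{1-t/\sinh t}{t^2}.
\]
As a function of $t^2$, the product $t/\sinh t=\prod_{j\geq 1}(1+t^2/(\pi j)^2)^{-1}$ is log-convex, hence convex. It follows that $\chi$ decreases from $\chi(0+)=1/6$, so $1/(3m^2)\geq b_1\geq b_2\geq\dots\geq 0$. This gives the bounds on $\beta$, and also
\[
0\leq\frac{f(x)^2}{x^2}-\frac{r^2}{u^2}=\sum_{i\geq 2}\Big(1-\frac{c_i}{c_1}\Big)a_ix^{2i-2}\leq\sum_{i\geq 1}b_{i+1}x^{2i}\leq\frac{2\beta}{m}\leq 2\beta .
\]
Since $r/u\geq 1$, the second claim in \eqref{eq:r.u.2} follows.

Lastly, $a_{i+1}\leq 1/(5(2i-1))$ for all integers $i\geq 1$, as this is equivalent to $(2i-3)(i-2)\geq 0$. Comparing term by term with $(r^2)'=2\sum_ic_ix^{2i-1}/(2i-1)$, we obtain $r^2-u^2\leq mx^3(r^2)'/10$. The third claim now follows from $L\leq(r^2-u^2)/(2u^2)$ and $u^2\geq m^2x^2/(m+1)$.
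\end{proof}

\begin{lemma}\label{lem:elementary}
For $0<x<1$ and $y\geq 0$, we have
\begin{equation}\label{eq:elementary}
\frac{(1-x^2)f(x)}{12}\leq D(x)\leq\frac{x}{12}\qquad\text{and}\qquad\Big|g(y)-y+\frac{y^3}{12}\Big|\leq\frac{y^5}{30}.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=x^2$, $w=\artanh x$ and $q=f(x)/x$. By \eqref{eq:f.series},
\[
q^2=1+\frac t6+t^2\rho(t),\qquad\text{where }\ \rho(t)\leqdef\sum_{i\geq 0}a_{i+3}t^i\in\Big[\frac1{15},\,2\log 2-\frac76\Big],
\]
so that $1+t/12\leq q\leq 1+t/5$.

For $i\geq 2$, we have $a_{i+1}\leq\frac{1}{6(2i-1)}+\frac{1}{72(2i-3)}$. This is checked directly for $i=2,3$, and the first term alone suffices for $i\geq 4$. Comparing coefficients gives $q^2\leq 1+xw/6+x^3w/72\leq e^{xw/6}$, that is, $D(x)\leq x/12$. The lower bound on $D$ follows from $(1-t)w\leq x(1-2t/3)$, since
\[
(1-t)f(x)w\leq t\Big(1+\frac t5\Big)\Big(1-\frac{2t}{3}\Big)\leq t\Big(1-\frac t{12}\Big)\leq 6\log\Big(1+\frac t6\Big)\leq 12\log q .
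\]

We turn to $g$. If $0<y<f(1)$, write $y=f(x)$. The claim becomes
\begin{equation}\label{eq:q.claim}
\Big|q-1-\frac{tq^3}{12}\Big|\leq\frac{t^2q^5}{30}.
\end{equation}
The function $p\mapsto p-1-tp^3/12+t^2p^5/30$ increases on $[1,2]$, and its value at $p=1+t/12$ is at least $t^2(p^5/30-p^2/48)\geq 0$. This proves one half of \eqref{eq:q.claim}. For the other half, the inequalities $q\leq 1+\frac12(q^2-1)$, $q^3\geq 1+\frac32(q^2-1)$ and $q^5\geq 1+\frac52(q^2-1)$ yield
\[
q-1-\frac{tq^3}{12}-\frac{t^2q^5}{30}\leq t^2\left\{\rho(t)\Big(\frac12-\frac t8-\frac{t^2}{12}\Big)-\frac1{48}-\frac1{30}-\frac t{72}\right\}.
\]
The ratios $a_i/a_{i+1}$ decrease, so for $i\geq 2$ the coefficient of $t^i$ in the braces is at least $a_{i+3}(\frac12-\frac{45}{224}-\frac14)>0$. The expression in braces is therefore convex on $[0,1]$. It equals $-1/48$ at $t=0$ and $\frac7{24}(2\log 2-\frac76)-\frac{49}{720}<0$ at $t=1$, so it is negative throughout.

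If $y\geq f(1)>1.17$, then $g(y)=1$. On the one hand, $y^3/12-y^5/30\leq(3/2)^{3/2}/30<y-1$. On the other hand, the concave function $y-y^3/12-y^5/30$ has value below $0.996$ and slope in $(0,0.03)$ at $y=4/3$, and negative slope at $y=1.35$. It thus stays below $1$.
\end{proof}

We can now compare the two integrals in \eqref{eq:product}.

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
\emph{The lower bound in \eqref{eq:saddle.1}.} For $s\geq 0$, \eqref{eq:r.u.series} gives $h(s)\leq u^2s/2$ and
\[
\frac{r^2s}{2}-h(s)=s(1+s)\sum_{j\geq 0}\int_0^{\lambda_j}\frac{\xi\,\rd\xi}{(1-\xi)(1+\xi s)}\geq s(1+s)\,e^{-\lambda_0s}\,\frac{r^2-u^2}{2}.
\]
Applying the identity $e^{-A}-e^{-B}=(B-A)\int_0^1e^{-(1-p)A-pB}\,\rd p$, we deduce that
\[
\frac{e^{-h(s)}-e^{-r^2s/2}}{1+s}\geq\frac s2\int_{u^2}^{r^2}e^{-(\omega+2\lambda_0)s/2}\,\rd\omega .
\]
Take $s=t^2$ and integrate over $t>0$. By \eqref{eq:product} and $\lambda_0\leq\eps u^2\leq\eps\omega$,
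\[
T_m(\theta)-\Psi(r)\geq\frac{\phi(r)}{2}\int_{u^2}^{r^2}\frac{\rd\omega}{(\omega+2\lambda_0)^{3/2}}\geq(1+2\eps)^{-3/2}\,\phi(r)\Big(\frac1u-\frac1r\Big),
\]
and $1+2\eps=(m+4)/(m+2)$.

\emph{The upper bound in \eqref{eq:saddle.1}.} The map $t\mapsto v=\sqrt{2h(t^2)}$ is an increasing bijection of $[0,\infty)$, and $v\leq ut\leq rt$. Regard $t$ as a function of $v$. Integrating by parts in both formulas of \eqref{eq:product}, we obtain
\[
T_m(\theta)-\Psi(r)=\frac{e^{-r^2/2}}{\pi}\int_0^{\infty}ve^{-v^2/2}\Big(\arctan t-\arctan\frac vr\Big)\rd v .
\]
The difference in parentheses equals $\arctan\frac{rt-v}{r+tv}$, and $\int_0^{\infty}v^2e^{-v^2/2}\rd v=\sqrt{\pi/2}$. It therefore suffices to show that
\begin{equation}\label{eq:pointwise}
\frac{rt-v}{r+tv}\leq v\Big(\frac1u-\frac1r\Big),\quad t>0 .
\end{equation}
For $s\geq-1$ with $s\neq 0$, put $\alpha(s)\leqdef\sqrt{u^2s/(2h(s))}$, so that $\alpha(t^2)=ut/v$ and $\alpha(-1)=u/r$. After clearing denominators, \eqref{eq:pointwise} reads
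\begin{equation}\label{eq:pointwise.2}
\alpha(s)^2-\alpha(s)\leq s\,\big(\alpha(-1)-\alpha(-1)^2\big),\quad s=t^2>0 .
\end{equation}
The function $J(p)\leqdef p^{-1}\log(1+p)=\int_0^1(1+\xi p)^{-1}\rd\xi$ is convex on $(-1,\infty)$, and $J(p)\geq(1+p/2)^{-1}$. For $\kappa>0$, it follows that
\[
J(\kappa^2-1)=\frac{2J(\kappa-1)}{1+\kappa}\geq\frac{4}{(1+\kappa)^2}.
\]
Let $\bar\lambda\leqdef\sum_j\lambda_j^2/\sum_j\lambda_j\in(0,1)$. Jensen's inequality gives
\[
\alpha(s)^{-2}=\frac{\sum_j\lambda_jJ(\lambda_js)}{\sum_j\lambda_j}\geq J(\bar\lambda s)\geq\frac{4}{\big(1+\sqrt{1+\bar\lambda s}\,\big)^2},
\]
that is, $2\alpha(s)-1\leq\sqrt{1+\bar\lambda s}$. Whenever $\alpha(s)\geq 1/2$, we may square this to get
\begin{equation}\label{eq:tangent}
\alpha(s)^2-\alpha(s)\leq\bar\lambda s/4 .
\end{equation}
Now $\alpha(s)\geq 1$ for $s>0$, and $\alpha(-1)=e^{-L}\geq(2\log 2)^{-1/2}>1/2$ by \eqref{eq:r.u.2}. So \eqref{eq:tangent} holds for $s>0$, and also for $s=-1$, where it says that $\bar\lambda/4\leq\alpha(-1)-\alpha(-1)^2$. Together, these two cases give \eqref{eq:pointwise.2}.

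\emph{The bounds \eqref{eq:saddle.2}.} Write $z=z_m(\theta)$ and $\ell=(r^2-z^2)/2$. We have $0<z<r$ by Lemma~\ref{lem:product} and \eqref{eq:saddle.1}. Since $\int_z^rv\phi(v)\,\rd v=(e^{\ell}-1)\phi(r)$,
\[
\frac{e^{\ell}-1}{r}\leq\frac{\Psi(z)-\Psi(r)}{\phi(r)}\leq\frac{e^{\ell}-1}{z}.
\]
Also, $1/u-1/r=(e^L-1)/r$. The upper bound in \eqref{eq:saddle.1} thus gives $\ell\leq L$, and then $z^2\geq(1-\eps)r^2$ by Lemma~\ref{lem:r.u}. The lower bound in \eqref{eq:saddle.1} now gives
\[
e^{\ell}\geq 1+\gamma(e^L-1)\geq e^{\gamma L},\qquad\text{where }\ \gamma\leqdef(1-\eps)^{1/2}(1+2\eps)^{-3/2}\in(0,1).
\]
The derivative of $-\log\gamma$ with respect to $\eps$ is $\frac1{2(1-\eps)}+\frac3{1+2\eps}$. It is convex and at most $7/2$ at both ends of $[0,1/4]$. Hence $\gamma\geq e^{-7\eps/2}\geq\gamma_m$, and $\ell\geq\gamma_mL$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CC}]
Keep $z$, $\ell$ and $\beta$ as above. Write $\Delta=\Delta_m(\theta)$, $w=\artanh x$ and $M=m(1-x^2)$, and note that $M\geq 2-1/m\geq 3/2$.

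\emph{Proof of \eqref{eq:CC.1}.} Since $0<z<r\leq\sqrt mf(x)$, we have $0<\Delta<\theta$ and $z=\sqrt mf((\theta-\Delta)/m)$. By \eqref{eq:f.series},
\begin{equation}\label{eq:Delta.integral}
\int_{\theta-\Delta}^{\theta}\artanh\frac vm\,\rd v=\frac{mf(x)^2-z^2}{2}=\beta+\ell .
\end{equation}
From \eqref{eq:saddle.2} and \eqref{eq:r.u.2}, we get
\[
\gamma_mwD(x)\leq\gamma_m(\beta+L)\leq\beta+\ell\leq wD(x)+\frac{x^2}{6M}.
\]
The integral in \eqref{eq:Delta.integral} is at most $w\Delta$, so $\Delta\geq\gamma_mD(x)$. Let $\delta$ be the right-hand side of \eqref{eq:CC.1}. By Lemma~\ref{lem:elementary},
\begin{equation}\label{eq:delta.crude}
\delta\leq\frac x{12}+\frac{x}{5M}\leq\frac{13x}{60}<\theta,
\end{equation}
and in particular $\delta^2/2\leq x^2/30$. The slope of $v\mapsto\artanh(v/m)$ is at most $1/M$ on $[0,\theta]$, so
\[
\int_{\theta-\delta}^{\theta}\artanh\frac vm\,\rd v\geq w\delta-\frac{\delta^2}{2M}\geq wD(x)+\frac{x^2}{5M}-\frac{x^2}{30M}\geq\beta+\ell .
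\]
Comparing with \eqref{eq:Delta.integral} gives $\Delta\leq\delta$.

\emph{Proof of \eqref{eq:CC.2}.} Since $g(y)\leq y$, \eqref{eq:delta.crude} gives $x-y\leq\Delta/m\leq 13x/(60m)$. As $m\geq 2$, it follows that $x\leq 120y/107\leq 9y/8$. Comparing power series shows that $w\geq x/(1-x^2/3)$, whence
\[
\frac{x^2}{Mw}\leq\frac xm+\frac{2x^3}{3M}\leq\frac xm+\frac{4x^3}{9}.
\]
By \eqref{eq:CC.1} and Lemma~\ref{lem:elementary}, we obtain
\[
\Delta\leq\frac x{12}+\frac x{5m}+\frac{4x^3}{45}\leq\frac y{12}+\frac{157x}{720m}+\frac{4x^3}{45}\leq\frac y{12}+\eta_m(y).
\]
In the other direction, $f(x)\geq y$ gives
\[
\Delta\geq\frac y{12}\,\gamma_m(1-x^2)\geq\frac y{12}\Big(1-\frac7{2m}-\frac{81}{64}y^2\Big)\geq\frac y{12}-\eta_m(y).
\]

\emph{Proof of \eqref{eq:CC.3}.} Positivity was shown above. For the upper bound, we distinguish three cases.

Suppose first that $k\leq m-1$. Then $m(1-x)\geq 3$ and $x/(1+x)\leq 1/2$, so \eqref{eq:CC.1} gives $\Delta\leq x/12+x/(30w)$. The ratio $x/w$ decreases with $x$, and $w$ equals $\log 3$ at $x=4/5$ and $\log 5$ at $x=12/13$. On the intervals $(0,\frac45]$, $[\frac45,\frac{12}{13}]$ and $[\frac{12}{13},1)$, the shift $\Delta$ is therefore at most
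\[
\frac1{15}+\frac1{30},\qquad\frac1{13}+\frac{0.73}{30},\qquad\frac1{12}+\frac{0.58}{30},
\]
respectively. All three numbers are less than $0.103$.

In the two remaining cases, $k=m$ and $z=\Psi^{-1}(2^{-m})$. For $0<\sigma<m/2$, we have
\begin{equation}\label{eq:H}
\frac m2f\Big(1-\frac{2\sigma}{m}\Big)^2=m\log 2-H,\qquad H\leqdef\sigma\log\frac m\sigma+(m-\sigma)\log\frac m{m-\sigma}.
\end{equation}
This expression decreases in $\sigma$, and it equals $z^2/2$ exactly when $\sigma=(1+\Delta)/2$.

Suppose that $k=m\geq 20$. Fix $\sigma=0.5515$ and put $v=\sqrt{2(m\log 2-H)}$. To prove that $\Delta<0.103$, we must show that $v<z$, that is, $2^m\Psi(v)>1$. The inequality of \cite{Birnbaum1942} states that $\Psi(v)/\phi(v)\geq 2/(v+\sqrt{v^2+4})$ for $v\geq 0$, and this lower bound is at least $(v^2+2)^{-1/2}$. Hence
\[
2\log\big(2^m\Psi(v)\big)\geq\Theta(m)\leqdef 2H-\log\big(4\pi(m\log 2-H+1)\big).
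\]
At $m=20$, we have $H=2.52417\ldots$ and $\Theta(20)>5.048-5.044>0$. Treat $m\geq 20$ as a real variable. Then $\rd H/\rd m=-\log(1-\sigma/m)\in[\sigma/m,\,0.028]$, and so
\[
\frac{\rd\Theta}{\rd m}\geq\frac{2\sigma}{m}-\frac{\log 2-\sigma/m}{m\log 2-H+1}=\frac{(2\sigma-1)\,m\log 2-\sigma(2H-3)}{m\,(m\log 2-H+1)}.
\]
The numerator exceeds $0.29$ at $m=20$, and its derivative is at least $0.103\log 2-1.103\cdot 0.028>0$. Thus $\Theta(m)>0$ for all $m\geq 20$, and again $\Delta<0.103$.

Finally, suppose that $2\leq k=m\leq 19$. Solving $m\log 2-H=z^2/2$ for $\sigma$ gives the values in Table~\ref{tab:values}. The unique maximum is $\Delta_{10}(9)=\Delta^{\star}$. More precisely, for $m=10$ we have $z^2/2=4.7965378\ldots$, and the solution is $\sigma=0.551798\ldots$, so $0.103<\Delta^{\star}<0.1036$. This proves \eqref{eq:CC.3}.
\end{proof}

\begin{table}[ht]
\centering
\small
\begin{tabular}{rcc|rcc|rcc}
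\hline
$m$ & $z$ & $\Delta$ & $m$ & $z$ & $\Delta$ & $m$ & $z$ & $\Delta$\\
\hline
2 & 0.6744898 & 0.06468 & 8 & 2.6600675 & 0.10311 & 14 & 3.8419307 & 0.10282\\
3 & 1.1503494 & 0.08477 & 9 & 2.8856349 & 0.10348 & 15 & 4.0087726 & 0.10248\\
4 & 1.5341205 & 0.09373 & 10 & 3.0972691 & 0.10360 & 16 & 4.1695693 & 0.10212\\
5 & 1.8627319 & 0.09835 & 11 & 3.2971933 & 0.10354 & 17 & 4.3249190 & 0.10174\\
6 & 2.1538747 & 0.10090 & 12 & 3.4871041 & 0.10337 & 18 & 4.4753284 & 0.10136\\
7 & 2.4175590 & 0.10233 & 13 & 3.6683293 & 0.10312 & 19 & 4.6212310 & 0.10097\\
\hline
\end{tabular}
\caption{The last jump point $z=\Psi^{-1}(2^{-m})$, to within $10^{-7}$, and the shift $\Delta=\Delta_m(m-1)$, to within $10^{-5}$.}
\label{tab:values}
\end{table}

It remains to translate these estimates into bounds on the coupling.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S=2X_m-m$, $y=Z/\sqrt m$ and $\theta=z_m^{-1}(Z)$. By \eqref{eq:cutpoints}, $X_m=k$ if and only if $\theta_k<\theta\leq\theta_{k+1}$. Consequently,
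\begin{equation}\label{eq:rounding}
S\in\{-m,-m+2,\dots,m\}\qquad\text{and}\qquad|S-\theta|\leq 1 .
\end{equation}
We derive the three inequalities from \eqref{eq:rounding} alone. This condition and the inequalities are invariant under $(S,Z)\mapsto(-S,-Z)$, and the case $Z=0$ is immediate, so we may assume that $Z>0$. Then either $0<\theta\leq m-1$, which forces $m\geq 2$, or else $\theta>m-1$ and $S=m$.

\emph{Proof of \eqref{eq:main.1}.} We claim that
\begin{equation}\label{eq:intermediate}
\Big|S-mg(y)-\frac y{12}\Big|\leq 1+\eta_m(y).
\end{equation}
If $\theta\leq m-1$, this follows from \eqref{eq:rounding} and \eqref{eq:CC.2}. Suppose that $\theta>m-1$. The function $mg(y)+y/12+\eta_m(y)$ increases with $y$, and it is at least $m-1$ at $y=z_m(m-1)/\sqrt m$, by \eqref{eq:CC.2} if $m\geq 2$ and trivially if $m=1$. Also, $mg(y)+y/12-\eta_m(y)\leq m+y/12-2y^3/15\leq m+1$. Since $S=m$, this proves \eqref{eq:intermediate}. By Lemma~\ref{lem:elementary},
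\[
\Big|S-m\Big(y-\frac{y^3}{12}\Big)-\frac y{12}\Big|\leq 1+\frac{3y}{10m}+\frac{2y^3}{15}+\frac{my^5}{30}.
\]
Dividing by $2$ gives \eqref{eq:main.1}.

\emph{Proof of \eqref{eq:main.2}.} If $\theta\leq m-1$, then $mg(y)=\theta-\Delta_m(\theta)\leq S+1$. Otherwise, $mg(y)\leq m=S$. In the other direction, $S-mg(y)\leq 1$ if $S\leq 1$. If $S>1$, then $S-1=\theta_k\leq\theta$ for some $k$ covered by \eqref{eq:CC.3}, and monotonicity gives
\[
mg(y)\geq\theta_k-\Delta_m(\theta_k)\geq S-1-\Delta^{\star}.
\]
Hence $-1\leq S-mg(y)\leq 1+\Delta^{\star}$.

\emph{Proof of \eqref{eq:main.3}.} Let $\tilde\theta=\zeta_m^{-1}(Z)$, and suppose first that $\theta\leq m-1$. By \eqref{eq:saddle.2},
\[
0\leq\zeta_m(\tilde\theta)^2-\zeta_m(\theta)^2=Z^2-(r^2-2L)\leq 2(1-\gamma_m)L=7\eps L,
\]
so $\tilde\theta\geq\theta$. Since $r^2$ is convex in $\theta$, \eqref{eq:r.u.1} shows that the same difference is at least $(1-\eps)(\tilde\theta-\theta)\,(r^2)'(\theta)$. With $x=\theta/m$, the last bound in \eqref{eq:r.u.2} then yields
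\[
0\leq\tilde\theta-\theta\leq\frac{7}{m+1}\cdot\frac{(m+1)x}{20m}=\frac{7x}{20m}\leq\frac{2}{5m}(1\wedge y),
\]
because $x\leq 1\wedge(9y/8)$. Combined with \eqref{eq:rounding}, this gives \eqref{eq:main.3}. If $\theta>m-1$, then $Z>z_m(m-1)\geq\zeta_m(m-1)$, by \eqref{eq:saddle.2} if $m\geq 2$ and trivially if $m=1$. Therefore $m-1<\tilde\theta<m+1$ and $|S-\tilde\theta|\leq 1$.

\emph{Optimality.} Take $m=10$ and let $Z$ decrease to $\Psi^{-1}(2^{-10})$. Then $S=10$ and $S-mg(y)\to 1+\Delta^{\star}$, so the constant in \eqref{eq:main.2} is the best possible.

Next, choose $k=k(m)$ with $|\theta_k-5\sqrt m|\leq 1$, and take $Z=z_m(\theta_k)$. Then $S=\theta_k-1$, and $Z\to 5$ as $m\to\infty$ because $\Delta_m(\theta_k)$ is bounded. Inverting \eqref{eq:f.series} gives $g(y)=y-y^3/12-13y^5/1440+O(y^7)$. By \eqref{eq:CC.2},
\[
m^{3/2}\Big(\theta_k-\sqrt m\,Z-\frac{Z-Z^3}{12\sqrt m}\Big)\leq-\frac{13\cdot 5^5}{1440}+\frac{3\cdot 5}{10}+\frac{2\cdot 5^3}{15}+o(1),
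\]
which is less than $-10$ for large $m$. For such $m$, the left-hand side of \eqref{eq:main.1} exceeds $1/2+5m^{-3/2}$.

Finally, take $Z=1.35\sqrt m$. Then $g(y)=1$, so $X_m=m$ by \eqref{eq:main.2}. After division by $m$, the left-hand side of \eqref{eq:main.1} tends to $(0.35-1.35^3/12)/2>0.0724$, whereas $1.35^5/62<0.0724$. The coefficient $1/60$ of $|Z|^5$ therefore cannot be replaced by $1/62$.
\end{proof}

\end{document}
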